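# Lossy Distance-Shell Tomography with Scheduled Failures: Random Two-Leg Populations in $\log\log n$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor inside a path learns how its targets are divided between the two legs only when some relays fail. We ask how many rounds it needs for a typical population if it may choose a new failure probability in each round. That probability is common to all relays and may be zero. For legs of length $n$, with counts drawn independently from a fixed, known, nondegenerate distribution of finite support, the answer at any fixed confidence is

$$\frac{2}{\log 5}\,\log\log n+O(1).$$

A schedule fixed in advance achieves this budget, with exact recovery up to exchange of the legs in polynomial time. No adaptive strategy saves more than a constant number of rounds. The additive constant depends on the distribution and the confidence, but the leading coefficient depends on neither. With only one nonzero failure probability, at least $(1/2-o(1))\log n/\log\log n$ rounds are necessary.

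For worst-case populations and error probability $\delta\le 1/4$, the optimal budget over all adaptive strategies is $\Theta(n\log(1/\delta))$, with constants independent of the size of the counts.

## 1 Introduction

In Rudolph's lossy distance-shell model [1], the relays of a rooted tree carry integer counts and fail independently. A failed relay is silent and is skipped when hops are counted. The sensor at the root receives the total count at each hop. If it lies inside a path whose legs carry $a,b\in\mathbb N^n$, a noiseless round returns only $a+b$. Rudolph proves that lossy rounds determine the unordered pair $\{a,b\}$. For counts at most $h$ and survival probability $2n/(2n+1)$, he finds the worst-case budget $\Theta_h(n\log(1/\delta))$, with a factor $h^4$ in the upper bound [1, Corollary 5.15].

We ask what a typical population costs when the failure probability can change between rounds. The cost turns out to be doubly logarithmic, and we determine it up to an additive constant. In an optimal schedule, each failure probability is roughly the previous one raised to the power $\sqrt5$.

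**Why schedule the failures?** In ordinary trace reconstruction, an observer who controlled the deletion probability would set it to zero. An interior sensor cannot do only this, because failures are its sole source of information about $a-b$. To separate the legs at position $i$, it needs a failure at or before $i$. Positions near the sensor therefore call for frequent failures, which erase many of the distant counts. A schedule lets different rounds serve different distances.

**Results.** Logarithms are natural unless a base is shown. Put

$$\Lambda(n)=\frac{2\log\log n}{\log5}=\log_{\sqrt5}\log n\qquad(n\ge3).$$

In (i)–(iv), the $2n$ counts are independent with a fixed, known, finitely supported law $\pi$ that is not a point mass. We fix $0<\delta<1$, and $C$ depends only on $\pi$ and $\delta$.

- (i) *Scheduled recovery* (Theorem 4.5). A nonadaptive schedule of at most $\Lambda(n)+C$ rounds recovers $\{a,b\}$ in polynomial time, with probability at least $1-\delta$.
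- (ii) *A matching obstruction* (Theorem 5.3). Every adaptive strategy with at most $\Lambda(n)-C$ rounds succeeds with probability at most $\delta$.
- (iii) *Shorter schedules* (Corollary 4.6). With probability at least $1-\delta$, a schedule of at most $t+C$ rounds recovers both legs, up to one exchange, beyond position $Cn^{10\cdot5^{-t/2}}$.
- (iv) *One failure probability* (Proposition 5.5). If all lossy rounds use one probability fixed in advance, then $(1/2-o(1))\log n/\log\log n$ of them are necessary, even when noiseless rounds are free.
- (v) *Worst-case populations* (Theorem 3.2). For $n\ge2$, $h\ge1$ and $\delta\le1/4$, the minimax budget over all adaptive strategies is $\Theta(n\log(1/\delta))$, with absolute constants.

**The scheduling mechanism.** The following heuristic explains the number $5$. Write the failure probabilities as $e^{-\ell_1}\ge e^{-\ell_2}\ge\cdots$. A round cannot detect an exchange of $a_i$ and $b_i$ if both relays fail, or if both are heard at the same hop.

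Consider the first $e^{\ell_j}$ positions. Rounds $j,j+1,\dots$ have essentially no failures there. In round $j-1$, the offset between the legs is a random walk, which vanishes at about $e^{(\ell_j+\ell_{j-1})/2}$ of these positions. Each such position loses both relays in all earlier rounds with probability $e^{-2(\ell_1+\dots+\ell_{j-2})}$. Recovery therefore requires, approximately,

$$\ell_{j-1}+\ell_j\le4(\ell_1+\dots+\ell_{j-2}).$$

The partial sums can grow by a factor of only five in two rounds, and they must reach $\log n$. Section 5 makes this rigorous for adaptive strategies. Section 4 gives a decoder that matches it.

**Scope and prior work.** The observation model and the use of $a+b$ and $a-b$ come from [1], which is the closest earlier work. Its guarantees are worst-case. Its Problem 9.2 asks about schedules and about the dependence on $h$. Result (v) settles the worst-case order when the schedule is unrestricted. We do not treat the fixed-probability part of that problem or a prescribed failure budget. We know of no earlier analysis of random two-leg populations. Apart from standard probability inequalities, the proofs are self-contained.

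**Deletion traces of random strings.** A lossy report is the sum of two zero-padded deletion traces. For one random binary string, $O(\log n)$ traces suffice at deletion rate $O(1/\log n)$ [2], and $\exp(O(\log^{1/3}n))$ suffice at any fixed rate [3]. A bounded number permits approximate reconstruction [4, 5]. Local tests for aligning a trace are a familiar tool in this literature. So is the use of many independent local ambiguities to prove lower bounds [6]. Average-case population recovery [7] concerns several strings, but each observation is a trace of just one of them. In these problems deletions are purely an obstacle, so the scheduling question does not arise.

**Shifted superpositions.** Unravelling two sequences by substitution along shifted copies of their sum is an established idea. It underlies ZigZag decoding of wireless collisions [8], and related methods decode superimposed sequencing traces [9]. The telescoping step in Lemma 4.2 is of this kind. Here the shift is an unobserved random walk. The main work is to find the exact rate at which substitution is interrupted, and to prove that this rate is unavoidable.

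## 2 Scheduled hop-count reports

The legs carry $a,b\in\mathbb N^n$. We extend both by infinitely many empty relays, which does not alter any report. Put $c=a+b$ and $d=a-b$. Intervals of positions are intervals of integers.

**Definition 2.1** (Round). In a round with failure probability $q\in[0,1)$, each relay fails independently with probability $q$. The set of failed relays is the *mask*. Let $A(i)$ and $B(i)$ count the survivors among the first $i$ relays of the two legs. Let $\alpha(u)$ and $\beta(u)$ be the positions of their $u$th survivors. The sensor observes only the *report*

$$R(u)=a_{\alpha(u)}+b_{\beta(u)}\qquad(u\ge1).$$

This is [1, Definition 2.1] for an interior sensor, with $p=1-q$. A *noiseless* round has $q=0$ and returns $c$.

**Definition 2.2** (Strategy). An $N$-round *adaptive strategy* chooses each failure probability from the earlier reports and a random seed. It then outputs an unordered pair of words, and *succeeds* if that pair is $\{a,b\}$. A *schedule* is a list of failure probabilities fixed in advance.

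For a *random population*, the $2n$ counts are independent with a known, finitely supported law $\pi$ on $\mathbb N$ that is not a point mass. Success probabilities then include the draw of the population. Let $h_-<h_+$ be the extreme points of the support, and put

$$\gamma=\min\{\pi(h_-),\pi(h_+)\}>0,\qquad \theta=\mathbb P\{a_1\ne b_1\}>0.$$

A position $i\le n$ is an *anchor* if $c_i\in\{2h_-,2h_+\}$. Anchors are visible in the noiseless report, and $d_i=0$ at every anchor.

We use Bernstein's inequality and the Chernoff bounds [10]. For a binomial variable $X$ with mean $\mu$, the latter give

$$\mathbb P\{X\ge t\}\le(e\mu/t)^t\quad(t\ge\mu),\qquad \mathbb P\{X\le t\}\le e^{-(\mu-t)^2/(2\mu)}\quad(t\le\mu).\tag{1}$$

We also use the standard fact that every atom of $\mathrm{Bin}(m,q)$ has mass $O((mq)^{-1/2})$ for $0<q\le1/2$.

## 3 What a single failure reveals

Write $(\nabla a)_k=a_{k+1}-a_k$. Suppose exactly one relay fails at positions up to $k+1$, at position $f$ on leg $a$. Then

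$$R(i)-c_i=[i\ge f]\,(\nabla a)_i\qquad(i\le k),\tag{2}$$

where brackets denote an indicator. The same holds for leg $b$. An early isolated failure thus exposes the increments of one leg, however large its counts are. The next lemma recognizes such rounds by their frequency.

**Lemma 3.1** (Reading a window). *Let $a,b\in\mathbb N^n$ be arbitrary, $1\le m\le M\le n$ and $0<\delta<1$. Given $c$ and*

$$N=\lceil2000(M/m)\log(4/\delta)\rceil$$

*rounds at $q=1/(200M)$, a decoder outputs the restriction of $\nabla d$ or of $-\nabla d$ to $[m,M]$ with probability at least $1-\delta$.*

*Proof.* For each round let $Y=(R(k)-c_k)_{m\le k\le M}$. Call a nonzero vector *frequent* if it is the value of $Y$ in at least $kqN/2$ rounds, where $k$ is its first nonzero index. Select a frequent vector with least $k$, or select zero if none is frequent. We show that the selected vector $y$ is $\nabla a$ or $\nabla b$ on $[m,M]$. The output is then $2y-\nabla c$.

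Let $j$ be the first index in $[m,M]$ at which $\nabla a$ or $\nabla b$ is nonzero, with $j=M+1$ if there is none. Put $x=e^{-mqN/10}\le\delta/4$. Let $E_k$ be the event that $Y$ has a nonzero entry at or before $k$.

For $k<j$, (2) shows that $E_k$ requires two failures among $2k+2$ relays. Hence $\mathbb P(E_k)\le8k^2q^2\le kq/25$. Divide $[m,j)$ into its nonempty intersections with the intervals $[2^rm,2^{r+1}m)$. A frequent vector whose first index lies in the $r$th part forces at least $2^rmqN/2$ occurrences of $E_k$, where $k$ is the last index of that part. The expected number is at most $0.08\cdot2^rmqN$. By (1), the probability is at most $x^{2^r}$. These bounds sum to at most $2x$.

If $j=M+1$, we are done. Otherwise assume $(\nabla a)_j\ne0$. We have $Y=\nabla a$ whenever the only failure up to position $M+1$ is on leg $a$ at a position at most $j$. This has probability $jq(1-q)^{2M+1}\ge0.98jq$. By (1), $\nabla a$ is frequent except with probability $x$.

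Finally, suppose $E_j$ occurs and $Y$ is neither $\nabla a$ nor $\nabla b$. Then one relay fails at a position at most $j$, and another fails at a position at most $M+1$. This has probability at most $2jq(2M+1)q\le0.03jq$. By (1), it happens in $jqN/2$ or more rounds with probability at most $x$. The total error is at most $4x\le\delta$. $\square$

If a zero of $d$ in $[m,M+1]$ is known, summing the increments gives $d$ on the window up to sign.

Let $N^*(n,h,\delta)$ be the least number of rounds with which some adaptive strategy succeeds with probability at least $1-\delta$ on every $a,b\in\{0,\dots,h\}^n$.

**Theorem 3.2** (Worst-case budget over all strategies). *For $n\ge2$, $h\ge1$ and $0<\delta<1/2$,*

$$(n-1)(1-2\delta)\log\frac{1-\delta}{\delta}\ \le\ N^*(n,h,\delta)\ \le\ 1+\lceil2000\,n\log(4/\delta)\rceil.$$

*The upper bound is attained by a schedule that needs no bound on the counts.*

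*Proof.* For the upper bound, use one noiseless round, Lemma 3.1 on $[1,n]$, and $d_{n+1}=0$.

For the lower bound, place one target at distance $1$ and one at distance $n$. Under hypothesis $P$ they share a leg, and under $Q$ they lie on opposite legs. Let $\xi$ and $\eta$ be the survival indicators of their relays. Let $W$ count the survivors among the $n-1$ relays preceding the far target. The report is the same function of $(\xi,\eta,W)$ under both hypotheses. In both, $W\sim\mathrm{Bin}(n-1,p)$, and $\eta$ is independent of $(\xi,W)$.

Given $W$, the probability that $\xi=1$ is $W/(n-1)$ under $P$ and $p$ under $Q$. For every $0<q<1$, the $\chi^2$ divergence of the two laws of $(\xi,\eta,W)$ is therefore

$$\frac{1}{pq}\,\mathbb E\Big(\frac W{n-1}-p\Big)^2=\frac1{n-1}.$$

The relative entropy of one report is thus at most $1/(n-1)$, and it is zero at $q=0$. By the chain rule, the relative entropy of an adaptive $N$-round transcript is at most $N/(n-1)$.

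A successful strategy outputs the pair $P$ with probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. Data processing bounds the same relative entropy below by $(1-2\delta)\log((1-\delta)/\delta)$. $\square$

## 4 Random populations: reading the legs along chains

The hard pair in Theorem 3.2 has a long empty stretch, within which failures cannot be located. A random population has anchors throughout. They allow each lossy report to be aligned with $c$ before anything else is known about $d$.

In this section $k$ is a power of two with $16k\le n$, and $w=\lceil(\log k)^2\rceil$. "Large $k$" means that $k$ exceeds a threshold depending only on $\pi$.

### 4.1 Alignment from anchors

Fix a round. A triple $(x,y,u)$ of integers in $[0,7k]$ with $x\ne y$ is a *link* if, for every $t\in[1,4w]$,

$$x+t\text{ and }y+t\text{ are anchors}\ \Longrightarrow\ 2R(u+t)=c_{x+t}+c_{y+t}.\tag{3}$$

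The sensor can list all links.

**Lemma 4.1** (Links give the true alignment). *Let $q\le1/4$ and let $k$ be large. With probability at least $1-k^{-2}$, every link satisfies*

$$\alpha(u+t)=x+t,\quad\beta(u+t)=y+t\qquad\text{for all }t\in(w,3w],\tag{4}$$

*or satisfies (4) with $x$ and $y$ exchanged.*

*Proof.* By (1), we have $\alpha(8k),\beta(8k)\le16k\le n$ except with probability $2e^{-2k/3}$. Condition on such a mask. Fix a triple and one of the ranges $t\in[1,w]$ or $t\in(3w,4w]$. Suppose the multisets $\{\alpha(u+t),\beta(u+t)\}$ and $\{x+t,y+t\}$ differ for every $t$ in that range.

Let $V_t$ be the set of at most four positions occurring in them. Choose $z\in V_t$ with different multiplicities in the two multisets. With probability at least $\gamma^8$, both legs carry $h_+$ at $z$ and $h_-$ on the rest of $V_t$. In that case (3) fails at $t$.

Each position lies in at most four of the sets $V_t$, so each $V_t$ meets at most twelve others. At least $w/13$ of them are therefore pairwise disjoint. The triple is a link with probability at most $(1-\gamma^8)^{w/13}$. There are at most $2(7k+1)^3$ choices of triple and range, so the total error is below $k^{-2}$ for large $k$.

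Outside this error event, every link has indices $t_1\le w$ and $t_2>3w$ at which the multisets agree. The functions $\alpha(u+t)-t$ and $\beta(u+t)-t$ are nondecreasing, and their sum is $x+y$ at both $t_1$ and $t_2$. Both are therefore constant on $[t_1,t_2]$. $\square$

When (4) holds, we say that the link puts $x$ on leg $a$ and $y$ on leg $b$. A *chain from $i$* consists of distinct integers $i=i_0,i_1,\dots,i_w$ and links $(i_{r-1},i_r,u_r)$ in one round. We require that, for every $t\in(w,3w]$, some $i_r+t$ is an anchor.

**Lemma 4.2** (A chain reads a block). *On the event of Lemma 4.1, any chain from $i$ determines $d$ on $(i+w,i+3w]$ up to one common sign. If a chain exists, one can be found in time polynomial in $k$.*

*Proof.* A link that puts $x$ on a given leg has its hop offset and its other endpoint determined, since relay $x+w+1$ of that leg is heard at only one hop. Each integer is thus linked to at most two others, and chains are found by following links.

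Let $\sigma_r=1$ if the $r$th link puts $i_{r-1}$ on leg $a$, and let $\sigma_r=-1$ otherwise. For $t\in(w,3w]$,

$$2R(u_r+t)-c_{i_{r-1}+t}-c_{i_r+t}=\sigma_r\,(d_{i_{r-1}+t}-d_{i_r+t}).$$

If $\sigma_r\ne\sigma_{r+1}$, both links put $i_r$ on the same leg. This forces $i_{r-1}=i_{r+1}$, contrary to distinctness. Hence all the $\sigma_r$ agree. Summing the identities up to the first anchor gives $\sigma_1d_{i+t}$. $\square$

### 4.2 How often a chain is missing

Say that a leg is *intact* on an interval if none of its relays there fails. Call $(x,y)$ *matched* if $A(x)=B(y)$, leg $a$ is intact on $(x,x+4w]$, and leg $b$ is intact on $(y,y+4w]$. If $x\ne y$ lie in $[0,7k]$, then $(x,y,A(x))$ and $(y,x,A(x))$ are links, whatever the population.

A *route from $i$* is a sequence of distinct integers $i=i_0,\dots,i_w$ in $[0,7k]$ such that either every $(i_{r-1},i_r)$ is matched or every $(i_r,i_{r-1})$ is matched. Routes depend only on the mask.

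A route may run away from the sensor or towards it. Unless the offset at $i$ is small, interrupting both directions takes two separate failures. This accounts for the two terms in the next bound.

**Lemma 4.3** (Missing routes). *For large $k$, every $0<q<1$ and every $i\in[k,4k]$,*

$$\mathbb P\{\text{there is no route from }i\}\le w^6\big((kq)^{-1/2}+q^2\big).$$

*Proof.* We may assume $q\le w^{-3}$ and $kq\ge w^2$, since otherwise the right side exceeds $1$.

*Two searches.* Fix an integer $s\ge4w$. The mask beyond position $k/2$, together with the postulate $A(i)-B(i)=s$, specifies every difference $A(x)-B(y)$ with $x,y\ge k/2$. Using these differences, run two searches from $i_0=i$.

- The *outward search* requires leg $a$ to be intact on $(i,i+4w]$. For $r=1,\dots,w$, let $i_r$ be the least $x\ge i_{r-1}$ with $B(x)=A(i_{r-1})$. Require both legs to be intact on $(i_r,i_r+4w]$.
- The *inward search* requires leg $b$ to be intact on $(i,i+4w]$. For $r=1,\dots,w$, let $i_r+4w$ be the largest $x\le i_{r-1}$ with $A(x)=B(i_{r-1})+4w$. Require both legs to be intact on $(i_r,i_r+4w]$. If no such $x\ge k/2+4w$ exists, abandon the search.

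A search is *blocked*, and stops, when an intactness requirement fails. Abandonment does not count as blocking.

Until a search stops, it maintains $A(i_r)-B(i_r)\ge4w$. Outward, this inequality at $i_{r-1}$ gives $i_r\ge i_{r-1}+4w$, and then

$$A(i_r)\ge A(i_{r-1})+4w=B(i_r)+4w.$$

Inward, $i_r\le i_{r-1}-4w$ and $A(i_r)=B(i_{r-1})\ge B(i_r)+4w$. A completed search gives distinct integers with the matchings required of a route.

*Blocking both searches.* Reveal the relays downward from $i$. The inward point $i_r+4w$ is determined by the relays above it, so the $8w$ relays inspected next are fresh. The inward search is therefore blocked with probability at most $4wq+8w^2q\le12w^2q$.

Now condition on all relays in $(k/2,i]$ and on the relays of leg $b$ in $(i,i+4w]$. These determine the inward search. The first outward requirement is independent of them. For $r\ge1$, the outward point $i_r$ is at least $i+4w$ and is determined by the relays up to $i_r$. Each later inspection is again fresh. The conditional probability of outward blocking is thus at most $12w^2q$.

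Let $E_s$ be the event that both searches are blocked. It depends only on the mask beyond $k/2$, and $\mathbb P(E_s)\le144w^4q^2$. For $s\le-4w$, define $E_s$ with the legs exchanged.

*The actual offset.* Put $S=A(i)-B(i)$ and $\Phi=64kq$. Let $F$ be the event that each leg has at most $\Phi$ failures among its first $16k$ relays. By (1), $\mathbb P(F^c)\le2e^{-w^2}$.

Suppose $F$ holds and $S\ge4w$, and run the searches with $s=S$. Each step moves by at most $\Phi$. Outward, this follows from

$$B(i_{r-1}+\lfloor\Phi\rfloor)\ge i_{r-1}\ge A(i_{r-1}).$$

Inward, a solution $x\in[0,i_{r-1}]$ exists because $A$ has steps $0$ and $1$, and it satisfies $x\ge A(x)\ge i_{r-1}-\Phi+4w$. Since $w\Phi\le k/2$ for large $k$, all points stay in $[k/2,5k]$ and there is no abandonment. The case $S\le-4w$ is symmetric. Hence, on $F$, the absence of a route implies that $|S|<4w$ or that $E_S$ occurs.

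Given the mask beyond $k/2$, the variable $S$ still contains an independent binomial summand with $k/2$ trials. Each of its conditional atoms therefore has mass $O((kq)^{-1/2})$. Also, $S$ is a sum of independent centered variables bounded by $1$, with total variance at most $8kq$. Bernstein's inequality gives $\mathbb P\{|S|>w\sqrt{kq}\}\le2e^{-w^2/17}$. Summing over the other values of $S$, the probability of no route is at most

$$4e^{-w^2/17}+O\big((kq)^{-1/2}\big)\Big(8w+2w\sqrt{kq}\cdot144w^4q^2\Big).$$

This is $O(w^5)\big((kq)^{-1/2}+q^2\big)$ with an absolute constant, which proves the lemma for large $k$. $\square$

### 4.3 The schedule

Put $J=\lfloor\Lambda(n)\rfloor$ and

$$\ell_j=5^{j/2}+2^j,\qquad q_j=e^{-\ell_j}\qquad(j\ge0).\tag{5}$$

Every $q_j$ is below $1/4$. Summing the recurrence $\ell_{r+2}=5\ell_r-2^r$ over $0\le r\le j$ gives

$$2\sum_{r=0}^j\ell_r-\frac{\ell_{j+1}+\ell_{j+2}}2=2^j-\frac{1+\ell_0+\ell_1}2\ge2^j-4.\tag{6}$$

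The surplus $2^j$ will absorb the powers of $w$ in Lemma 4.3.

**Proposition 4.4** (One scale). *There are numbers $\varepsilon_k$, depending only on $\pi$ and summable over the powers of two, with the following property. If $16k\le n$, then from $c$ and one round at each of $q_0,\dots,q_J$, a polynomial-time decoder outputs $d$ or $-d$ on $[3k/2,4k]$ with probability at least $1-\varepsilon_k$.*

*Proof.* Set $\varepsilon_k=1$ unless $k$ is large. Otherwise choose $j$ with $5\ell_j\le\log k<5\ell_{j+1}$. Then $5^{(j+2)/2}\le\log n$, so $j+2\le J$. We use rounds $0,\dots,j+2$.

In Lemma 4.3, the larger term is $q_r^2$ for $r\le j$, and it is $(kq_r)^{-1/2}$ for $r=j+1,j+2$. By independence and (6), a given $i\in[k,4k]$ has no route in any of these rounds with probability at most

$$(2w^6)^{j+3}\,\frac1k\exp\Big(\frac{\ell_{j+1}+\ell_{j+2}}2-2\sum_{r=0}^j\ell_r\Big)\le\frac{(2w^6)^{j+3}e^{4-2^j}}k.$$

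Since $\log w=O(j)$, a union bound over $i$ gives $\exp(-2^j+O(j^2))$. Only $O(5^{j/2})$ powers of two share a given $j$, so these errors are summable.

For each $i$, choose a round and a route as a function of the masks. The population is independent of these choices. The chosen routes therefore all have the anchors required of a chain, except with probability $4k\cdot2w(1-\gamma^2)^w$. Lemma 4.1 holds in all the rounds used, except with probability $(j+3)k^{-2}$. On these events, Lemma 4.2 gives $d$ up to sign on every block $(i+w,i+3w]$ with $i\in[k,4k]$.

Consecutive blocks share $2w-1$ positions. Except with probability $4k(1-\theta)^{2w-1}$, each overlap contains a nonzero entry of $d$, which fixes the relative sign. The blocks cover $[3k/2,4k]$. The last three errors are $O(1/k)$ and are also summable.

The decoder may stop with an arbitrary output if some integer is linked to more than two others in a round. Its running time is then polynomial on every input. $\square$

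**Theorem 4.5** (Scheduled recovery). *For every $\pi$ as in Section 2 and every $0<\delta<1$, there is $C$ such that the following holds for all $n\ge3$. A schedule of at most $\Lambda(n)+C$ rounds recovers a random population up to exchange with probability at least $1-\delta$. The decoder runs in time polynomial in $n$.*

*Proof.* Choose a power of two $k_0\ge2$ such that

$$(1-\gamma^2)^{k_0}+\sum_{k\ge k_0}\big(\varepsilon_k+(1-\theta)^k\big)\le\delta/3,$$

where the sum is over powers of two. If $n<16k_0$, a noiseless round and Lemma 3.1 on $[1,n]$ use a bounded number of rounds. Otherwise let $k_1$ be the largest power of two not exceeding $n/16$.

Take one noiseless round and one round at each of $q_0,\dots,q_J$. Add the rounds of Lemma 3.1, with error $\delta/3$ each, for the windows $[1,4k_0]$ and $[3k_1,n]$. Their ratios $M/m$ are $4k_0$ and at most $11$. They therefore add a number of rounds bounded in terms of $\pi$ and $\delta$.

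The first window contains an anchor except with probability $(1-\gamma^2)^{k_0}$. For the second, use $d_{n+1}=0$. Together with Proposition 4.4, we obtain $d$ up to sign on each of

$$[1,4k_0],\qquad[3k/2,4k]\quad(k=k_0,2k_0,\dots,k_1),\qquad[3k_1,n].$$

Consecutive intervals in this list share an interval $[3k,4k]$, on which $d$ vanishes identically with probability at most $(1-\theta)^k$. With probability at least $1-\delta$, all the signs can therefore be reconciled. Output $\{(c+d)/2,(c-d)/2\}$. $\square$

**Corollary 4.6** (Shorter schedules). *With $\pi$ and $\delta$ as above, there is $C$ such that for all $n\ge3$ and all integers $t\ge0$ the following holds. With probability at least $1-\delta$, a schedule of at most $t+C$ rounds recovers both legs, up to one common exchange, at every position beyond $Cn^{10\cdot5^{-t/2}}$.*

*Proof.* If $t\ge J$, apply Theorem 4.5. Otherwise put $j_0=J-t$, and replace rounds $0,\dots,j_0-1$ by one additional round at $q_{j_0}$. Since $\ell_{r+1}\ge2\ell_r$, we have $\ell_{j_0}\ge\sum_{r<j_0}\ell_r$. The proof of Proposition 4.4 thus remains valid whenever $\log k\ge5\ell_{j_0}$.

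Moreover, $5\ell_{j_0}\le10\cdot5^{-t/2}\log n$. Repeat the proof of Theorem 4.5 without the first window, starting from the least power of two $k'\ge\max\{k_0,n^{10\cdot5^{-t/2}}\}$. If $16k'>n$, the assertion is vacuous for $C\ge32k_0$. $\square$

## 5 Hidden positions and the matching lower bound

### 5.1 Exchanges that no round detects

Call position $i$ *level* in a round if $A(i-1)=B(i-1)$ and $A(i)=B(i)$. Call it *hidden* if it is level or if both its relays fail. Exchanging $a_i$ and $b_i$ at a hidden position leaves that round's report unchanged.

**Lemma 5.1** (Hidden exchanges). *Run an adaptive strategy on a random population. Let $H$ count the positions $i\le n$ that have $a_i\ne b_i$ and are hidden in every round. The success probability is at most $\mathbb E\min\{1,2^{1-H}\}$.*

*Proof.* Fix all randomness other than the population, so that each mask is a function of the failure probabilities chosen so far. Exchange the two counts at any subset of the $H$ positions. By induction over the rounds, all chosen probabilities, masks and reports remain the same. So do the output and the set of these $H$ positions.

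The populations therefore split into classes of $2^H$ equally likely members with a common output. That output is correct for at most two members. $\square$

**Lemma 5.2** (Level positions). *For $0\le q<1$ and positive integers $k,z$, a round has fewer than $z$ level positions in $[1,k]$ with probability at most $18z\sqrt{1+kq}/k$.*

*Proof.* Put $v=\sqrt{1+kq}$. The offset $X_i=A(i)-B(i)$ is a symmetric random walk whose step is zero with probability at least $1/2$. For $y\le k$, Chebyshev's inequality places at least $3/4$ of the mass of $\mathrm{Bin}(y,q)$ on at most $5v$ integers. By Cauchy–Schwarz,

$$\mathbb P\{X_y=0\}=\sum_m\mathbb P\{\mathrm{Bin}(y,q)=m\}^2\ge\frac1{9v}.$$

Let $\tau\ge1$ be the first return time to zero. Decomposing by the last zero up to time $k$ gives

$$1=\sum_{x=0}^k\mathbb P\{X_{k-x}=0\}\,\mathbb P\{\tau>x\}.$$

Hence $\mathbb E\min\{\tau,k+1\}\le9v$.

The first level position $\sigma$ is the sum of the successive return times, up to and including the first that equals $1$. The number of summands has mean at most $2$. Wald's identity gives $\mathbb E\min\{\sigma,k+1\}\le18v$. The gaps $\sigma_r$ between level positions are independent copies of $\sigma$. Having fewer than $z$ level positions implies $\sum_{r\le z}\min\{\sigma_r,k+1\}\ge k+1$. Markov's inequality finishes the proof. $\square$

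### 5.2 Adaptive strategies

**Theorem 5.3** (Adaptive lower bound). *For every $\pi$ as in Section 2 and every $0<\delta<1$, there is $C$ such that the following holds for all $n\ge3$. Every adaptive strategy with $N\le\Lambda(n)-C$ rounds recovers a random population with probability at most $\delta$.*

*Proof.* Append two noiseless rounds to the strategy. They hide every position and do not change $H$.

*Drawing the masks in advance.* Put $K=\lfloor\log_2n\rfloor$. The *class* of $q$ is $m=\min\{K,\lfloor\log_2(1/q)\rfloor\}$, with $m=K$ for $q=0$. Thus $q\le2^{-m}$ always, and $q>2^{-m-1}$ if $m<K$.

For each pair $(m,\nu)$ with $m\ge0$ and $\nu\ge1$, draw a *table* of independent uniform variables on $[0,1]$, one for each relay. The $\nu$th round of class $m$ uses table $(m,\nu)$, and a relay fails when its entry is below the chosen $q$. This is the usual device of drawing the outcomes of an adaptive experiment beforehand [11, Chapter 4]. Each table is used at most once, and $q$ is chosen before the table is consulted.

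Call a table *$D$-small* if $m,\nu\le D$. There are at most $2D^2$ such tables. For an integer $D_0\ge2$ to be chosen, we require the following for every integer $D\ge D_0$.

- (G1) No $D$-small table $(m,\nu)$ has an entry below $2^{-m}$ at a position at most $2^mD^{-4}$.
- (G2) For every integer $y\in[0,D]$, each round that uses a $D$-small table $(m,\nu)$ has at least $\lfloor D^{-5}2^{\min\{y,(y+m)/2\}}\rfloor$ level positions in $[1,2^y]$.
- (G3) Let $y\in[0,\min\{D,K\}]$ be an integer. Let $Z$ be the set of level positions in $[1,2^y]$ produced by some $D$-small table at some value of $q$. Let $\mathcal T$ be a set of at most $D$ other $D$-small tables. If
$$\theta|Z|\prod_{(m,\nu)\in\mathcal T}4^{-m-1}\ge D^3,\tag{7}$$
then at least $D^3/2$ positions $i\in Z$ have $a_i\ne b_i$ and have both entries below $2^{-m-1}$ in every table $(m,\nu)\in\mathcal T$.

For a fixed $D$, (G1) fails with probability at most $4D^{-2}$.

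For (G2), apply Lemma 5.2 conditionally on the history before the table is used. Since $q\le2^{-m}$, each table and each $y$ contribute at most $26D^{-5}$. The total is at most $104D^{-2}$.

For (G3), condition on the table that produces $Z$. As $q$ varies, it produces at most $2^{y+1}+1$ different sets. For each, the number of qualifying positions is binomial, with mean equal to the left side of (7). By (1), each choice fails with probability at most $e^{-D^3/8}$. There are $e^{O(D\log D)}$ choices.

All the requirements therefore hold with probability $1-O(1/D_0)$. Choose $D_0$ so that they fail with probability at most $\delta/2$ and $2^{1-D_0^3/2}\le\delta/2$. By Lemma 5.1, it remains to prove a deterministic claim: *if (G1)–(G3) hold and $H<D_0^3/2$, then $N>\Lambda(n)-C$.*

*The factor-five inequality.* Renumber the $N+2$ rounds in lexicographic order of their tables. Their classes satisfy $m_1\le\dots\le m_{N+2}=K$. Put

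$$D_i=\max\{D_0,i,m_i\},\qquad S_i=m_1+\dots+m_i,\qquad S_0=0.$$

The sequence $D_i$ is nondecreasing, and the table of round $i$ is $D_i$-small. Let $N'\le N$ be the number of rounds of class below $K$.

Fix $v\in[0,N']$. Choose $i\in[v+2,N+2]$ minimizing $m_i-\lceil4\log_2D_i\rceil$. Call the minimum $y$, and put $D=D_i$. We claim that

$$m_{v+1}+m_i\le4S_v+e_i,\qquad e_i=C_1\big(i+\log(1+m_i)\big),\tag{8}$$

where $C_1$ depends only on $\theta$ and $D_0$.

If $y<0$, then $m_{v+1}\le m_i<\lceil4\log_2D\rceil$, and (8) follows. Otherwise $0\le y\le\min\{D,K\}$. By (G1), rounds $v+2,\dots,N+2$ have no failure in $[1,2^y]$, so they hide all of these positions.

Let $Z$ be the level positions of round $v+1$ in $[1,2^y]$. Let $\mathcal T$ consist of the tables of rounds $1,\dots,v$. These $v$ rounds have classes below $K$, so a position counted in (G3) loses both relays in each of them. Such a position is hidden in every round. Since $H<D^3/2$, inequality (7) must fail, and

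$$|Z|<\theta^{-1}D^3\,4^{S_v+v}.$$

Combining this with (G2) for round $v+1$ gives

$$\min\Big\{y,\frac{y+m_{v+1}}2\Big\}\le2S_v+2v+8\log_2D+\log_2(2/\theta).$$

The left side is at least $(m_{v+1}+m_i)/2-\lceil4\log_2D\rceil$, because $m_{v+1}\le m_i$. This proves (8).

*Iteration.* Put $g=i-v\ge2$. Each of the $g-2$ classes with index strictly between $v+1$ and $i$ is at most $m_i$. Hence (8) gives

$$S_i\le S_v+(g-1)(4S_v+e_i)\le(4g-3)S_v+ie_i\le5^{g/2}S_v+ie_i.$$

With $s_i=5^{-i/2}S_i$, this reads $s_i\le s_v+5^{-i/2}ie_i$.

Start at $v=0$ and repeatedly replace $v$ by $i$, until reaching an index $i_*>N'$. Then $i_*\le N+2$ and $m_{i_*}=K$. Let $s_*$ be the largest $s_i$ among the visited indices. At each of them, $m_i\le5^{i/2}s_*$, so $\log(1+m_i)\le i+\log(1+s_*)$. Consequently

$$s_*\le C_1\sum_{i\ge1}5^{-i/2}\,i\,\big(2i+\log(1+s_*)\big).$$

The series converges, so $s_*$ is bounded by a constant $C_2$ depending only on $C_1$. Finally,

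$$\tfrac12\log n\le K\le S_{i_*}\le C_2\,5^{(N+2)/2}.$$

Taking logarithms gives $N>\Lambda(n)-C$. $\square$

**Corollary 5.4** (The optimal budget). *Fix $\pi$ as in Section 2 and $0<\delta<1$. The least number of rounds that recovers a random two-leg population up to exchange with probability at least $1-\delta$ is*

$$\frac2{\log5}\log\log n+O_{\pi,\delta}(1),$$

*both for schedules and for adaptive strategies.*

*Proof.* Combine Theorem 4.5 with Theorem 5.3, applying the latter with $(1-\delta)/2$ in place of $\delta$. $\square$

### 5.3 A single failure probability

**Proposition 5.5** (One probability costs more). *Fix $\pi$ as in Section 2 and $0<\varepsilon<1/2$. Consider schedules with any number of noiseless rounds and $N\le(1/2-\varepsilon)\log n/\log\log n$ rounds at one value $q$. Their success probability on a random population tends to zero as $n\to\infty$, uniformly in $q$ and in the decoder.*

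*Proof.* Put $L=\log n$. If $q\le1/L$, let $k=\lfloor\sqrt{\log L}\rfloor$. Some round has a failure in $[1,k]$ with probability at most $2kNq\to0$. Otherwise all $k$ positions are hidden in every round, and the number of them with $a_i\ne b_i$ is $\mathrm{Bin}(k,\theta)$.

If $q>1/L$, each position independently has unequal counts and loses both relays in every lossy round with probability at least $\theta L^{-2N}\ge\theta n^{-1+2\varepsilon}$.

In both cases $H\to\infty$ in probability, uniformly in $q$. Apply Lemma 5.1. $\square$

## 6 Prospective applications and open problems

### 6.1 What the results could support

The schedule asks little of a network that implements the bypass rule. The sensor announces one number per round, and each relay tosses a coin. No relay needs to know its depth or its leg. The population must stay fixed between rounds, and reports must be exact. The additive constants have not been optimized and are large, so the results describe asymptotic costs rather than a tested protocol.

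### 6.2 Precise mathematical questions

**Problem 6.1** (More legs). Does the coefficient $2/\log5$ remain correct for random populations on spiders with a fixed number $r\ge3$ of legs? One hop then involves $r$ unknown counts, and the telescoping in Lemma 4.2 no longer applies.

**Problem 6.2** (One failure probability). Determine the optimal budget for random populations in the setting of Proposition 5.5. We have proved only a lower bound for it.

**Problem 6.3** (Sparse populations). Let the counts be independent Bernoulli variables whose mean tends to zero with $n$. How does the budget pass from the doubly logarithmic order of Corollary 5.4 towards the linear order of Theorem 3.2?
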